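\documentclass{article}
\usepackage{amsfonts,amssymb,mathrsfs,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{A Filter-Based PID Controller for Nonlinear Cavities:\\ Separation and the Quantum Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a network of damped cavity modes with an arbitrary polynomial interaction conserving photon number, subject to homodyne measurement and a bounded coherent drive. Let $\hbar$ measure the nonlinearity per photon. We determine, to leading order as $\hbar\to0$, the least long-run mean square error with which any law for the drive can hold the network at a set point. If the linearization there is detectable and the drive bound is large enough, this is the error of the quantum Kalman filter for the linearization. If the classical model is incrementally detectable, we also prove a separation principle: every smooth saturated state feedback which stabilizes that model, globally and with a stable linearization, may be applied to the nonlinear quantum filter, and its error is the Gaussian one to leading order. A saturated PID controller with anti-windup and a smoothed derivative then approaches the optimum at high gain. For a Kerr cavity with one fixed quadrature measured, an error of order $\hbar$ is attainable at every set point exactly when the detuning is below the bistability threshold.
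\end{abstract}

\section{Introduction}

Measurement-based feedback is best understood for linear quantum systems. There the conditional state is Gaussian, a Kalman filter computes it, and the controller can be designed as if the estimate were the state itself \cite{DJ,WD}. Gough \cite{Gough} showed that a PID controller acting on this estimate gives a consistent quantum model of a cavity, argued that it tracks its reference at large gain, and named nonlinear dynamics and anti-windup as the next topics. A nonlinear cavity raises three questions. Does a classical design still work when it is fed the quantum filter? How large is the error? Could another use of the measurement record do better?

For nonlinear systems, classical strategies were explored numerically by Doherty \emph{et al.} \cite{DHJMT}, and an extended Kalman filter was introduced by Emzir, Woolley and Petersen \cite{EWP}. The separation theorem of Bouten and van Handel \cite{BvH} reduces optimal control to a Bellman equation on the space of conditional states, which in our case is infinite dimensional. Small gain conditions \cite{PUJ} give mean square stability for sector bounded nonlinearities, a class that excludes the Kerr effect. Later work on PI and PID action concerns oscillators with linear dynamics and pairs of qubits \cite{Chen,HH}. Results on the classical limit \cite{Hepp,HRR} do not answer our questions either, since their errors grow with time. We must let $t\to\infty$ first, and stationary behaviour need not inherit a finite-time correspondence \cite{Sel}.

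We answer the three questions for damped networks with number-conserving polynomial interactions and bounded drives, to leading order in the nonlinearity per photon $\hbar$. The classical dynamics may be strongly nonlinear, and the initial state is arbitrary apart from having finite moments. Write $\hbar\Sigma$ for the stationary covariance of the Kalman filter of the model linearized at the set point.

\begin{itemize}
\item If that linearization is detectable, no drive has long-run error below $\hbar\,\tr\Sigma-o(\hbar)$. The bound is attained asymptotically when the permitted drive is large enough (Theorem \ref{thm:limit}).
\item If the classical model is incrementally detectable, the nonlinear filter has long-run mean square error $O(\hbar)$ under every drive (Theorem \ref{thm:filter}). Any stabilizing controller in the sense of Definition \ref{def:stab} may then be fed the filter, and the Gaussian model gives its error up to $o(\hbar)$ (Theorem \ref{thm:sep}).
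\item Under the same condition, a saturated PID controller has error at most $\hbar(\tr\Sigma+O(1/k_P))+o(\hbar)$ (Theorem \ref{thm:PID}). For a Kerr cavity we find the exact range of detunings in which such control is possible at all set points (Theorem \ref{thm:Kerr}).
\end{itemize}

The closest classical results are those of Picard \cite{Picard} on filtering with small noise, and of Ocone and Pardoux \cite{OP} on the forgetting of non-Gaussian initial conditions. In the quantum problem there is no signal process to estimate: the phase space equation of a Kerr cavity can have an indefinite diffusion matrix. We get round this by sampling the conditional Husimi function at a single time and running the classical dynamics backwards from the sample. For the lower bound we combine Hepp's approximation for coherent states \cite{Hepp} with the linearity of the unnormalized filter in the input picture.

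The rest of this section fixes the classical notions. Section \ref{sec:filter} constructs the quantum model and bounds the filter error. Section \ref{sec:limit} finds the optimal error, and Section \ref{sec:PID} closes the loop.

\subsection{Classical Feedback}

The classical model will have the form
\begin{equation}\label{eq:cl}
\dot x=F(x)+u,\qquad y=Cx,\qquad x\in\mathbb{R}^{2n},\quad |u|\le\bar u ,
\end{equation}
where $F$ is a polynomial with $x\cdot F(x)\le-\kappa|x|^2$ for some $\kappa>0$. The following is a form of the incremental output-to-state stability of Sontag and Wang \cite{SW}.

\begin{definition}\label{def:det}
The model is \textbf{incrementally detectable} if, for every ball and every drive bound, there are $T,\Gamma>0$ such that any two solutions starting in the ball, with the same drive, satisfy
\begin{equation}\label{eq:det}
|x(T)-x'(T)|\le\tfrac18|x(0)-x'(0)|+\Gamma\sup_{0\le s\le T}|Cx(s)-Cx'(s)| .
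\end{equation}
\end{definition}

Any number in $(0,1)$ could replace $\frac18$, by iteration. The condition holds trivially if $C$ is injective, as it is when all modes are heterodyned.

\begin{definition}\label{def:stab}
A \textbf{controller} is a system
\begin{equation}\label{eq:ctrl}
\dot\xi=\mathsf g(\xi,x),\qquad u=\mathsf k(\xi,x),
\end{equation}
with $\mathsf g,\mathsf k$ smooth and Lipschitz and $|\mathsf k|\le\bar u$, whose state starts in a compact set $\Xi$ and remains there whatever the input $x$. It is \textbf{stabilizing} at the set point $r$ if all solutions of (\ref{eq:cl}), (\ref{eq:ctrl}) converge to an equilibrium $(r,\xi_*)$, and the Jacobian $\mathsf A$ of the loop there is Hurwitz.
\end{definition}

\subsection{PID Controllers}

Fix a smooth Lipschitz saturation $\sigma(v)=s(|v|)v$ with $0<s\le1$, such that $\sigma(v)=v$ for $|v|\le1$ and $1\le|\sigma(v)|\le2$ otherwise. Put $\sigma_b(v)=b\,\sigma(v/b)$. Our PID controller is
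\begin{equation}\label{eq:PID}
\begin{gathered}
e=\sigma(r-x),\qquad \dot z=k_Ie-\big(z-\sigma_b(z)\big),\qquad \tau_D\dot e_f=e-e_f,\\
u=\sigma_U\big(k_Pe+z+k_D\dot e_f\big).
\end{gathered}
\end{equation}
While the saturations are inactive its transfer function is $k_P+k_I/s+k_Ds/(1+\tau_Ds)$. The leak which acts when $|z|>b$ is a standard kind of anti-windup device \cite{AH}. This is a controller with $\bar u=2U$ and $\Xi=\{|z|\le2b+2k_I,\ |e_f|\le2\}$.

\section{Quantum Filtering}\label{sec:filter}

\subsection{Nonlinear Cavity Networks}

Let $\bx=(q_1,p_1,\dots,q_n,p_n)^\top$ be the quadratures of $n$ modes, with $[\bx_a,\bx_b]=i\hbar J_{ab}$ and $0<\hbar\le1$. Here $J$ is the standard symplectic matrix. Put $a_j=(q_j+ip_j)/\sqrt{2\hbar}$ and $N=\sum_ja_j^*a_j$. An amplitude of order one thus carries of order $1/\hbar$ photons. We make the following assumptions throughout, all the data being independent of $\hbar$.

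\begin{itemize}
\item The Hamiltonian $H$ is the normally ordered form of a real polynomial $h$ of degree at most $d$, where $d\ge2$. It is the sum of a quadratic form and an interaction which commutes with $N$.
\item The coupling operators are $L_j=\hbar^{-1/2}(c_j+ic_j')\cdot\bx$, $1\le j\le\nu$, with $c_j,c_j'\in\mathbb{R}^{2n}$, and the inputs are in the vacuum. The channels $j\le\nu_0$ are homodyned. The others, if any, are lost.
\item The network is damped: $x\cdot F(x)\le-\kappa|x|^2$, where
\[
F(x)=J\nabla h(x)+\sum_jJ\big(c_jc_j'^\top-c_j'c_j^\top\big)x .
\]
\end{itemize}

The interaction contributes nothing to $x\cdot F(x)$, so the last condition concerns only the linear terms. Kerr, cross-Kerr and Bose--Hubbard interactions are all allowed, as are inefficient and heterodyne detection. The classical model is (\ref{eq:cl}), where $C$ has rows $2c_j^\top$, $j\le\nu_0$. Initial states are assumed to give finite expectation to every power of $N$, and may depend on $\hbar$.

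\subsection{The Input Picture}

We use the formulation of \cite{BvH,Gough}. Under a reference law $\mathbb P_0$, the input quadratures $Z_1,\dots,Z_\nu$ are independent Wiener processes. Those with $j\le\nu_0$ generate a filtration $\mathscr F_t$. A \emph{drive} is any $\mathscr F_t$-predictable process with $|u|\le\bar u$. It adds $u^\top J\bx$ to the Hamiltonian, and the controlled flow acting on the vacuum is represented by
\begin{equation}\label{eq:SSE}
d\psi=-\Big(\frac i\hbar(H+u^\top J\bx)+\frac12\sum_jL_j^*L_j\Big)\psi\,dt+\sum_jL_j\psi\,dZ_j .
\end{equation}
A mixed initial state is purified, and the extra factor is traced out afterwards. The unnormalized state, the conditional state and the filtered estimate are
\[
\varsigma_t=\E_0\big[|\psi_t\rangle\langle\psi_t|\ \big|\ \mathscr F_t\big],\qquad
\varrho_t=\varsigma_t/\tr\varsigma_t,\qquad \hat x_t=\tr(\varrho_t\bx).
\]
The physical law is $d\mathbb P=\tr\varsigma_t\,d\mathbb P_0$ on $\mathscr F_t$. Under it, the record $Y=\sqrt\hbar\,(Z_j)_{j\le\nu_0}$ satisfies $dY=C\hat x\,dt+\sqrt\hbar\,dI$, where the innovations $I$ form a Wiener process. A controller is \emph{filter-based} when its input in (\ref{eq:ctrl}) is $\hat x_t$.

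\begin{lemma}\label{lem:exist}
For every drive, (\ref{eq:SSE}) has a unique solution with $\E_0\|N^k\psi_t\|^2$ locally bounded for all $k$, and $\|\psi_t\|^2$ is a martingale. The same holds in closed loop with a filter-based controller.
\end{lemma}

\begin{proof}
We use regularization and moment bounds, as in \cite{MR}. In this proof $\hbar$ and a time horizon are fixed. Compress the Hamiltonian, the couplings and the initial vector to the subspace $N\le l$. The resulting problem has a solution $\psi^l$ with drive $u^l$: in closed loop, it is a Lipschitz equation for $(\varrho,\xi)$ on a compact set.

The interaction commutes with $N$, and the other terms are at most quadratic. By It\^o's formula, $e^{-C_kt}\|(N+1)^{k/2}\psi^l_t\|^2$ is therefore a supermartingale, with $C_k$ independent of $l$. The compression errors involve only the part of $\psi^l$ with $N\ge l-2$, so they tend to zero in $L^2$. For $\phi=\psi^l-\psi^{l'}$ and any stopping time $\theta$ we get, as $l,l'\to\infty$,
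\begin{equation}\label{eq:cauchy}
\E_0\|\phi_{t\wedge\theta}\|^2\le o(1)+\mathrm{const}\cdot\E_0\int_0^{t\wedge\theta}|u^l-u^{l'}|\,\|\phi\|\,\|(N+1)^{1/2}\psi^l\|\,ds .
\end{equation}
For a prescribed drive this shows that the sequence is Cauchy.

In closed loop, let $\theta$ be the first time that either solution has $\tr\varsigma\le1/\Lambda$ or $\tr\big((N+1)\varsigma\big)\ge\Lambda$. Before $\theta$ we have $|\hat x^l-\hat x^{l'}|^2\le C_\Lambda\E_0[\|\phi\|^2|\mathscr F_t]$. The controller is Lipschitz, so (\ref{eq:cauchy}) and Gronwall's lemma give $\E_0\|\phi_{t\wedge\theta}\|^2\to0$.

It remains to bound the mass of the two solutions on $\{\theta<t\}$. If one trace is at most $1/\Lambda$ at $\theta$, the other is at most $2/\Lambda+2\E_0[\|\phi_\theta\|^2|\mathscr F_\theta]$. The second way of stopping has $\mathbb P_0$-probability $O(1/\Lambda)$, by the supermartingale bound. Its mass is uniformly small because the traces are uniformly integrable: the growth of $\E_0[\tr\varsigma^l\log\tr\varsigma^l]$ is $(2\hbar)^{-1}\E_0\int\tr\varsigma^l\,|C\hat x^l|^2ds$, which is bounded in $l$. Letting $\Lambda\to\infty$, the sequence is again Cauchy.

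The moment bounds extend the convergence to every norm $\|N^k\cdot\|$. The drives converge in measure until the limiting trace vanishes, after which they are immaterial. We may thus pass to the limit in the equation and in the martingale property. The same estimates, applied to two solutions, give uniqueness.
\end{proof}

From now on, constants in $O(\cdot)$ and $\lesssim$ are independent of $\hbar$, time, the drive and the initial state. They may depend on the model, on $\bar u$, and on whichever set point, controller, exponents and window length have been fixed.

\subsection{The Conditional Husimi Function}

The Husimi function of a state is the probability density $(2\pi\hbar)^{-n}\langle x|\varrho|x\rangle$, where $|x\rangle$ is the coherent state centred at $x$. Let $X_t$ be a random point whose law given $\mathscr F_t$ is the Husimi function of $\varrho_t$. Its conditional mean is $\hat x_t$, and its conditional covariance is the symmetrized covariance of $\varrho_t$ plus $\frac\hbar2I$. We never need a joint law for $X_t$ at different times. We write $\|\cdot\|_m$ for the norm of $L^m(\mathbb P)$.

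Put $\zeta_j=(q_j+ip_j)/\sqrt2$. Multiplying $\varrho$ by $\sqrt\hbar\,a_j$ on the right, or on the left, acts on the Husimi function as $\zeta_j$, or as $\zeta_j+\hbar\,\partial/\partial\bar\zeta_j$, respectively \cite{GZ}. In particular, $-\frac i\hbar[H,\cdot]$ acts as
\begin{equation}\label{eq:Hsym}
-\frac i\hbar\sum_{\alpha\neq0}\frac{\hbar^{|\alpha|}}{\alpha!}\Big((\partial_\zeta^\alpha h)\,\partial_{\bar\zeta}^\alpha-(\partial_{\bar\zeta}^\alpha h)\,\partial_\zeta^\alpha\Big).
\end{equation}
Let $\varsigma_t(\varphi)$ be the integral of $\varphi$ against the Husimi function of $\varsigma_t$. Integrating by parts, the Belavkin--Zakai equation becomes
\[
d\varsigma_t(\varphi)=\varsigma_t\big((F+u)\cdot\nabla\varphi+\mathscr R\varphi\big)dt+\hbar^{-1}\sum_{j\le\nu_0}\varsigma_t\big((Cx)_j\varphi+\hbar\,v_j\cdot\nabla\varphi\big)dY_j ,
\]
where the $v_j$ are constant vectors and
\begin{equation}\label{eq:R}
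\mathscr R=\sum_{1\le|\alpha|\le d}\hbar^{\max(1,|\alpha|-1)}\,R_\alpha(x,\hbar)\,\partial^\alpha
\end{equation}
has polynomial coefficients. There is no term of order zero since the trace is preserved. The quadratic Hamiltonian and the couplings contribute to $\mathscr R$ only $\hbar$ times a second-order operator with constant coefficients.

We also need random test functions, with $d\varphi_t(x)=\alpha_t(x)\,dt+\beta_t(x)\cdot dY$. All those used below are adapted and of class $C^{d+2}$, with derivatives bounded by a polynomial in $x$ times a variable having all moments. It\^o's product rule gives
\begin{equation}\label{eq:dynkin}
\frac d{dt}\E\varphi_t(X_t)=\E\Big[\alpha_t+\beta_t\cdot Cx+(F+u)\cdot\nabla\varphi_t+\mathscr R\varphi_t+\hbar\sum_jv_j\cdot\nabla\beta_{t,j}\Big]_{x=X_t}.
\end{equation}
No positivity of $\mathscr R$ is required in what follows.

Fix a radius $R\ge2\bar u/\kappa$. When a set point $r$ is given we also take $R\ge|r|$.

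\begin{lemma}\label{lem:conf}
Let $f_k(x)=(|x|^2-R^2)_+^k$, with $k\ge d+3$. For every drive,
\[
\E f_k(X_t)\le e^{-\kappa kt/2}\,\E f_k(X_0)+O(\hbar^{k-1}).
\]
\end{lemma}

\begin{proof}
The operator $\int f_k(x)|x\rangle\langle x|\,dx$ is invariant under unitary mixing of the modes, so it is a function of $N$. The interaction therefore drops out of (\ref{eq:dynkin}). Where $s=|x|^2-R^2>0$ we have $x\cdot(F+u)\le-\frac\kappa2|x|^2$, and the remaining terms are at most $|x|^2s^{k-2}(-\kappa ks+O(\hbar))$. This is at most $-\frac12\kappa ks^k+O(\hbar^{k-1})$.
\end{proof}

It follows that, for any $k$ and $l$,
\begin{equation}\label{eq:tail}
\E\big[(1+|X_t|)^l;\ |X_t|>R+1\big]=O(\hbar^k)
\end{equation}
beyond some time which depends on $k,l,\hbar$ and the initial state, but not on the drive. We call such times \emph{late}. Each estimate below uses only finitely many pairs $k,l$.

Let $B$ be the ball of radius $R+2$, which is invariant for (\ref{eq:cl}). Let $\tilde F$ be a smooth compactly supported field equal to $F$ on $B$. The next lemma says that a quantity conserved by the classical motion is conserved by the quantum motion, in every $L^m$ norm, up to $O(\sqrt\hbar)$.

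\begin{lemma}[Transport]\label{lem:transport}
Let $m$ be even and $t$ late. Let $\Theta_s(x)$, $t\le s\le t+T$, be a vector-valued random test function whose $x$-derivatives of orders $1,\dots,d$ are $O(1)$. Suppose that
\[
d\Theta_s=\big(b_s-(\tilde F+u)\cdot\nabla\Theta_s\big)ds+g_s\,(dY-Cx\,ds),
\]
where $g_s=O(1)$ is a deterministic matrix. Then
\[
\|\Theta_s(X_s)\|_m\le\|\Theta_t(X_t)\|_m+\int_t^s\|b_{s'}(X_{s'})\|_m\,ds'+O(\sqrt\hbar).
\]
\end{lemma}

\begin{proof}
Apply (\ref{eq:dynkin}) to $w^m$, where $w=(|\Theta|^2+\hbar)^{1/2}$. The terms in $u$ and in $Cx$ cancel. The other terms without a factor of $\hbar$ are bounded by $mw^{m-1}\big(|b|+O(|F-\tilde F|)\big)$.

Since $w\ge\sqrt\hbar$, a derivative of $w^m$ of order $j\ge1$, in $x$ or in $\Theta$, is $O(\hbar^{-(j-1)/2}w^{m-1})$. In every remaining term, such a derivative is multiplied by $\hbar^{\max(1,j-1)}$ and a polynomial in $x$. These terms are therefore at most $\sqrt\hbar\,w^{m-1}$ times a polynomial. H\"older's inequality and (\ref{eq:tail}) give $\frac d{ds}\|w\|_m\le\|b\|_m+O(\sqrt\hbar)$. Finally, $|\Theta|\le w\le|\Theta|+\sqrt\hbar$.
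\end{proof}

We write $\Phi_{s',s}$ for the flow of $\dot x=\tilde F(x)+u$ from time $s$ to time $s'$. For $s'\le s$ it is $\mathscr F_s$-measurable and obeys $\partial_s\Phi_{s',s}=-(\tilde F+u)\cdot\nabla\Phi_{s',s}$. Its derivatives in $x$ are bounded on windows of fixed length.

\subsection{The Error of the Nonlinear Filter}

\begin{theorem}\label{thm:filter}
Suppose that the classical model is incrementally detectable. Then, for every $m$, uniformly over all drives and initial states,
\[
\limsup_{t\to\infty}\|X_t-\hat x_t\|_m=O(\sqrt\hbar).
\]
\end{theorem}

\begin{proof}
Take $T,\Gamma$ from Definition \ref{def:det} for the ball $B$. On a window $[t,t+T]$, the difference $\delta$ of two solutions in $B$ has $|\dot\delta|\lesssim|\delta(t)|$. Dividing the window into sufficiently short equal intervals $I_j$, we deduce from (\ref{eq:det}) that
\begin{equation}\label{eq:det2}
|\delta(t+T)|\le\tfrac14|\delta(t)|+\Gamma'\sum_j\Big|\int_{I_j}C\delta\,ds\Big| .
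\end{equation}

Let $m$ be even and $t$ late. Let $X,X'$ be conditionally independent samples from the Husimi function of $\varrho_{t+T}$. Run them backwards under the recorded drive, setting $x(s)=\Phi_{s,t+T}X$ and $x'(s)=\Phi_{s,t+T}X'$. We apply Lemma \ref{lem:transport} three times, with $b=0$.

First take $\Theta_s(x)=\Phi_{t,s}x-\hat x_t$. This gives
\[
\|x(t)-\hat x_t\|_m\le\|X_t-\hat x_t\|_m+O(\sqrt\hbar).
\]
Next take $\Theta_s(x)=\int_t^s1_{I_j}(s')\,(dY_{s'}-C\Phi_{s',s}x\,ds')$. This gives
\[
\Big\|\int_{I_j}\big(dY-Cx(s)\,ds\big)\Big\|_m=O(\sqrt\hbar).
\]
Lastly take $\Theta_s(x)=f(\Phi_{t,s}x)$, where $f$ is smooth, vanishes for $|x|\le R+1$ and equals one outside $B$. With exponent $2m$, and using (\ref{eq:tail}), this gives $\mathbb P(x(t)\notin B)=O(\hbar^m)$.

The same three estimates hold for $x'$. When both paths start in $B$ they solve (\ref{eq:cl}), so (\ref{eq:det2}) applies, and the record cancels from the difference of their integrals. The complementary event contributes $O(\sqrt\hbar)$ to $\|X-X'\|_m$, by the Cauchy--Schwarz inequality. Jensen's inequality now yields
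\[
\|X_{t+T}-\hat x_{t+T}\|_m\le\|X-X'\|_m\le\tfrac12\|X_t-\hat x_t\|_m+O(\sqrt\hbar).
\]
The moments are bounded in time by Lemma \ref{lem:conf}, so we may take upper limits.
\end{proof}

\section{The Kalman Filter \& the Quantum Limit}\label{sec:limit}

Fix a set point $r$. Incremental detectability is not assumed in this section. The regulation error and the estimation error are
\begin{align*}
\mathscr E(t)&=\E\,\tr\big(\varrho_t|\bx-r|^2\big)=\E|X_t-r|^2-n\hbar,\\
\mathscr V(t)&=\E\,\tr\big(\varrho_t|\bx-\hat x_t|^2\big)=\E|X_t-\hat x_t|^2-n\hbar .
\end{align*}
Thus $\mathscr E=\mathscr V+\E|\hat x-r|^2$, and $\mathscr V\ge n\hbar$ by the uncertainty relation.

\subsection{The Linearized Model}

Replace $h$ by its second-order Taylor polynomial at $r$. Call the remainder $h_3$, and its normally ordered form $H_3$. Put
\[
A=DF(r),\qquad D=\sum_jJ(c_jc_j^\top+c_j'c_j'^\top)J^\top ,
\]
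and let $G$ have columns $-Jc_j'$, $j\le\nu_0$. In the linearized model, a coherent initial state gives a Gaussian conditional state under any drive. Its mean $\tilde x$ and covariance $\hbar\Sigma_t$ obey the quantum Kalman filter \cite{DJ,WD}:
\begin{align}
d\tilde x&=\big(F(r)+A(\tilde x-r)+u\big)dt+K_t(dY-C\tilde x\,dt),\label{eq:kalman}\\
\dot\Sigma_t&=A\Sigma_t+\Sigma_tA^\top+D-K_tK_t^\top,\qquad K_t=\Sigma_tC^\top+G,\qquad\Sigma_0=\tfrac12I .\label{eq:ric}
\end{align}
Recall that $(C,A)$ is \emph{detectable} if $A$ has no eigenvector in $\ker C$ whose eigenvalue has nonnegative real part. The duality used in the next lemma is familiar in this setting, cf.\ \cite{YH}.

\begin{lemma}\label{lem:ric}
If $(C,A)$ is detectable then $\Sigma_t$ and $K_t$ have limits $\Sigma$ and $K$, and $A-KC$ is Hurwitz.
\end{lemma}

\begin{proof}
By the classical criterion \cite{CW}, the conclusion holds for a detectable pair and a positive definite initial value, provided that $(A-GC,D-GG^\top)$ has no uncontrollable mode on the imaginary axis. Suppose that $w^\top(A-GC)=\lambda w^\top$ and $(D-GG^\top)w=0$, with $w=Jv\ne0$. The second equation says that $c_j\cdot v=0$ for all $j$, and $c_j'\cdot v=0$ for $j>\nu_0$. Introduce the symmetric matrix
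\[
M=\nabla^2h(r)+\sum_{j\le\nu_0}(c_jc_j'^\top+c_j'c_j^\top).
\]
The first equation becomes $Mv=\lambda Jv$. Hence $Cv=0$ and $Av=JMv=-\lambda v$, so $\lambda$ is not imaginary.
\end{proof}

We may feed this linear filter with the record of the nonlinear network.

\begin{lemma}\label{lem:upper}
Let $(C,A)$ be detectable, and let $\tilde x$ solve (\ref{eq:kalman}) with the constant gain $K$ and the true record. Suppose that $\|X_t-r\|_4+\|\tilde x_t-r\|_4=O(\hbar^{2/5})$ on an interval beginning at a late time $t_0$, and that $\|X_{t_0}-\tilde x_{t_0}\|_2=O(\sqrt\hbar)$. Then, for some $\lambda>0$, on that interval
\[
\E|X_t-\tilde x_t|^2=\hbar(\tr\Sigma+n)+O(\hbar^{6/5})+O(\hbar e^{-\lambda(t-t_0)}).
\]
\end{lemma}

\begin{proof}
Apply (\ref{eq:dynkin}) to $(x-\tilde x)(x-\tilde x)^\top$, and call the expectation $S$. The drive cancels. The linearized model contributes
\[
(A-KC)S+S(A-KC)^\top+\hbar D'
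\]
for a constant matrix $D'$. This vanishes at $S=\hbar(\Sigma+\frac12I)$, the value in the stationary Gaussian regime.

The contribution of $h_3$ is read from (\ref{eq:Hsym}). Its gradient vanishes to second order at $r$, and its Hessian to first order. Using (\ref{eq:tail}), the contribution is therefore at most a constant times
\[
\E\big[|X-\tilde x|\,|X-r|^2+\hbar|X-r|+\hbar|X-\tilde x|\big]+\hbar^2=O(\hbar^{6/5}).
\]
The claim follows because $A-KC$ is Hurwitz.
\end{proof}

\subsection{A Lower Bound for All Drives}

For an arbitrary drive we know nothing about higher moments of $(X_t-r)/\sqrt\hbar$. The conditional state might, for instance, have a distant component of weight $\hbar$. The following bound uses second moments only.

\begin{proposition}\label{prop:lower}
Let $(C,A)$ be detectable and $\varepsilon>0$. There are $T,\hbar_0>0$ such that, for $\hbar<\hbar_0$, every drive and all late $t$,
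\begin{equation}\label{eq:lower}
\mathscr V(t+T)\ge\hbar(\tr\Sigma-\varepsilon)-\varepsilon\,\mathscr E(t)-\frac\varepsilon T\int_t^{t+T}\mathscr E(s)\,ds .
\end{equation}
If instead $\Sigma_t$ is unbounded, the same holds with $1/\varepsilon$ in place of $\tr\Sigma$.
\end{proposition}

\begin{proof}
For $\omega\in\mathbb{R}^{2n}$ put $\varphi_\omega(x)=e^{i\omega\cdot x/\sqrt\hbar}$ and
\[
\alpha_\omega=\E\,\big|\E[\varphi_\omega(X_{t+T})|\mathscr F_{t+T}]\big|=\E_0|\varsigma_{t+T}(\varphi_\omega)| .
\]
Since $1-\cos\theta\le\theta^2/2$, we have
\begin{equation}\label{eq:cf}
\E\big(\omega\cdot(X_{t+T}-\hat x_{t+T})\big)^2\ge2\hbar(1-\alpha_\omega).
\end{equation}
We shall bound $\alpha_\omega$ from above.

\emph{Step 1: the classical path.} Let $x^c(s)=\Phi_{s,t}r$, which stays in $B$. Let $\tau$ be the first time that $|x^c-r|=\hbar^{3/10}$. Lemma \ref{lem:transport} for $\Theta_s(x)=\Phi_{t,s}x-r$ shows that $\E|X_s-x^c(s)|^2\lesssim\mathscr E(t)$ on the window. The path $x^c$ has bounded speed, so $\int_t^\tau|x^c-r|^2ds\gtrsim\hbar^{9/10}$ if $\tau$ is finite. Hence
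\begin{equation}\label{eq:exit}
\mathbb P(\tau\le t+T)\lesssim\hbar^{-9/10}\Big(\mathscr E(t)+\int_t^{t+T}\mathscr E\,ds\Big).
\end{equation}

Now condition on $\mathscr F_t$. The drive and $\tau$ become functionals of the later increments of $Y$. We keep these functionals fixed, whatever operator $\varrho$ is put in as initial condition at time $t$. The map $\varrho\mapsto\varsigma_{t+T}$ is then linear, positive and trace preserving in $\mathbb P_0$-mean. Therefore
\[
\beta(\varrho)=\E_0\big[\,|\varsigma_{t+T}(\varphi_\omega)|;\ \tau>t+T\big]
\]
is a seminorm on self-adjoint operators, bounded by the trace norm.

\emph{Step 2: coherent initial states.} Start from $|r+\sqrt\hbar\,y\rangle$, with $y$ fixed. Let $\psi^{\rm lin}$ solve (\ref{eq:SSE}) for the linearized model, with the scalar $h_3(x^c(s))$ added to its Hamiltonian. Under the physical law of that model, and before $\tau$,
\[
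d(\tilde x-x^c)=\big(A(\tilde x-x^c)+O(\hbar^{3/5})\big)ds+\sqrt\hbar\,K_{s-t}\,dI .
\]
Its conditional state is Gaussian, so $\bx-x^c$ is $O(\sqrt\hbar)$ in all moments. Expand $H_3-h_3(x^c)$ in powers of $\bx-x^c$. The linear coefficient is $O(\hbar^{3/5})$, the quadratic one is $O(\hbar^{3/10})$, and the others are bounded. Thus
\[
\hbar^{-1}\,\E_0\big[\|(H_3-h_3(x^c))\psi_s^{\rm lin}\|^2;\ s<\tau\big]^{1/2}=O(\hbar^{1/10}).
\]
This is the size of the only source term in the equation for $\psi-\psi^{\rm lin}$. By It\^o's formula for the squared norm, that difference is $O(\hbar^{1/10})$ in $L^2(\mathbb P_0)$ at time $(t+T)\wedge\tau$.

\emph{Step 3: general initial states.} Fix $\Lambda,\varepsilon'>0$. Outside an event of probability at most $\mathscr E(t)/(\Lambda\hbar)$, we have $\tr(\varrho_t|\bx-r|^2)\le\Lambda\hbar$. In terms of the canonical operators $(\bx-r)/\sqrt\hbar$, these states form a set which is compact in trace norm and independent of $\hbar$. Real combinations of coherent projections are dense in the self-adjoint trace class, since a bounded operator is determined by its coherent expectations. The set therefore has a finite $\varepsilon'$-net of finite sums
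\[
\varrho'=\sum_iw_i\,|r+\sqrt\hbar\,y_i\rangle\langle r+\sqrt\hbar\,y_i| ,
\]
with $w_i\in\mathbb{R}$ and $y_i$ independent of $\hbar$.

Let $\lambda_i$ and $\tilde x_i$ be the trace and the mean at time $t+T$ which the $i$th projection gives in the linearized model. By Step 2,
\begin{equation}\label{eq:beta}
\beta(\varrho')\le e^{-\frac12\omega^\top(\Sigma_T+\frac12I)\omega}\;\E_0\Big|\sum_iw_i\lambda_i\varphi_\omega(\tilde x_i)\Big|+O(\hbar^{1/10}).
\end{equation}
All the $\tilde x_i$ solve (\ref{eq:kalman}) with the same record and drive. In the detectable case, $(\tilde x_i-\tilde x_1)/\sqrt\hbar$ is thus deterministic and tends to zero as $T\to\infty$, by Lemma \ref{lem:ric}. Moreover $\E_0\lambda_i=1$ and $\E_0|\sum w_i\lambda_i|\le\tr|\varrho'|\le1+\varepsilon'$. For $T$ large and then $\hbar$ small, we obtain
\begin{equation}\label{eq:alpha}
\alpha_\omega\le e^{-\frac12\omega^\top(\Sigma+\frac12I)\omega}+3\varepsilon'+\frac{\mathscr E(t)}{\Lambda\hbar}+\mathbb P(\tau\le t+T).
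\end{equation}

Take $\omega$ of length $s$ along each coordinate axis in turn, and sum (\ref{eq:cf}) divided by $s^2$. As $s\to0$, the Gaussian terms give $\hbar(\tr\Sigma+n)$. Choose first $s$, then $\varepsilon'$ and $\Lambda$, then $T$, and finally $\hbar_0$. With (\ref{eq:exit}), this proves (\ref{eq:lower}).

If $\Sigma_t$ is unbounded, then so is one of its diagonal entries. Take $\omega$ along that axis. The expectation in (\ref{eq:beta}) is at most $\sum|w_i|$, so for a suitable $T$ we get (\ref{eq:alpha}) without its first term. As $s$ is arbitrarily small, (\ref{eq:cf}) gives the second assertion.
\end{proof}

\subsection{The Optimal Error}

For a fixed drive bound, define
\[
\mathscr E_{\rm opt}(\hbar)=\inf_u\ \limsup_{t\to\infty}\frac1t\int_0^t\mathscr E(s)\,ds .
\]
The drive may depend in any causal way on the record, and also on $\hbar$ and the initial state.

\begin{theorem}[The Quantum Limit]\label{thm:limit}
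If $(C,A)$ is detectable, then $\liminf_{\hbar\to0}\mathscr E_{\rm opt}/\hbar\ge\tr\Sigma$. If in addition $\bar u>\max_{0\le s\le1}|F(sr)|$, then
\[
\mathscr E_{\rm opt}(\hbar)=\hbar\,\tr\Sigma+o(\hbar).
\]
If $\Sigma_t$ is unbounded, then $\mathscr E_{\rm opt}/\hbar\to\infty$ for every fixed $\bar u$.
\end{theorem}

\begin{proof}
Average (\ref{eq:lower}) over $t$ and use $\mathscr V\le\mathscr E$. The lower limit of the time average of $\mathscr E$ is at least $\hbar(\tr\Sigma-\varepsilon)/(1+2\varepsilon)$. This proves the first assertion, and the last follows in the same way.

For the upper bound we repeat a cycle of three stages, and examine late cycles. Fix $m\ge\max(15,d+3)$.

First set $u=0$ for a time $\hbar^{-1/2}$. As in Lemma \ref{lem:conf}, $\frac d{dt}\E|X|^{2m}\le-\kappa\E|X|^{2m}+O(\hbar^m)$, so this stage ends with $\|X\|_{2m}=O(\sqrt\hbar)$. Next apply the drive which takes the classical model from $0$ to $r$ along the segment, at a fixed speed small enough to respect the bound. By Lemma \ref{lem:transport}, this stage ends with $\|X-r\|_{2m}=O(\sqrt\hbar)$.

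In the third stage, start the filter of Lemma \ref{lem:upper} at $r$, and apply
\[
u=-F(r)-\sigma_a\big(k_P(\tilde x-r)\big)
\]
for a time $\hbar^{-2}$. Here $k_P>\|A\|$, and $a>0$ is small enough to respect the bound. The noiseless loop for $(x,\tilde x)$ has a Hurwitz Jacobian at $(r,r)$, with the eigenvalues of $A-KC$ and $A-k_PI$. So there are a positive definite quadratic form $W$ in $(x-r,\tilde x-r)$ and numbers $c,w_0>0$ such that $\dot W\le-cW$ along that loop when $W\le w_0$.

Choose $f\in C^{m-1}$ with $f'>0$ on $(0,w_0)$, equal to $w^m$ near $0$, and equal to $1-(w_0-w)_+^m$ near and beyond $w_0$. Apply (\ref{eq:dynkin}) to $f(W)$. The classical term is at most $-cWf'(W)$. The other terms are $\hbar^{\max(1,j-1)}$ times derivatives of $f(W)$ of order $j$, with bounded coefficients. By Young's inequality the sum is at most $O(\hbar^m)$ near $W=0$, and at most $O(\hbar^{m-1})$ near $W=w_0$. In between it is negative for small $\hbar$. Hence $\E f(W)=O(\hbar^{m-3})$ throughout the stage.

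All moments of $X$ and $\tilde x$ are bounded, the latter because $A-KC$ is Hurwitz. Since $f(w)\gtrsim\min(w,w_0)^m$, we get $\E W^2=O(\hbar^{2-6/m})=O(\hbar^{8/5})$, and Lemma \ref{lem:upper} applies. Furthermore,
\[
d\tilde x=\big((A-k_PI)(\tilde x-r)+KC(\hat x-\tilde x)+O(|\tilde x-r|^2)\big)dt+\sqrt\hbar\,K\,dI ,
\]
and $\|\hat x-\tilde x\|_2\le\|X-\tilde x\|_2$. It follows that $\limsup_{\hbar\to0}\|\tilde x-r\|_2/\sqrt\hbar$ tends to zero as $k_P\to\infty$, uniformly over the stage. By Lemma \ref{lem:upper} and the triangle inequality, the average of $\mathscr E/\hbar$ over this stage can be brought arbitrarily close to $\tr\Sigma$. The first two stages have bounded error and occupy a fraction $O(\hbar^{3/2})$ of the time.
\end{proof}

\section{Quantum PID Controller}\label{sec:PID}

The drive just constructed depends on $\hbar$, and has to empty the cavity from time to time. We now show that, under incremental detectability, a fixed controller acting on the nonlinear filter needs no such interruptions.

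\subsection{The Separation Principle}

Incremental detectability implies that $(C,A)$ is detectable at every $r$. Indeed, linearizing (\ref{eq:det}) about the constant solution $r$ shows that $e^{AT}$ contracts the unobservable subspace. Given a stabilizing controller, let $P$ solve
\[
\mathsf AP+P\mathsf A^\top+\begin{pmatrix}KK^\top&0\\0&0\end{pmatrix}=0 ,
\]
and let $P_{xx}$ be its upper left block. Then $\hbar P_{xx}$ is the covariance of the estimate in the linear Gaussian loop.

\begin{theorem}[Separation]\label{thm:sep}
Suppose that the classical model is incrementally detectable, and let a controller which is stabilizing at $r$ act on the filter $\hat x$. Then, for every initial state and every $m$, we have $\limsup_{t\to\infty}\|X_t-r\|_m=O(\sqrt\hbar)$. As $\hbar\to0$,
\begin{equation}\label{eq:sep}
\limsup_{t\to\infty}\big|\mathscr E(t)-\hbar(\tr\Sigma+\tr P_{xx})\big|=o(\hbar).
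\end{equation}
Moreover, the Kalman filter (\ref{eq:kalman}) with gain $K$, fed the same record and drive, satisfies $\limsup_{t\to\infty}\E|\hat x_t-\tilde x_t|^2=o(\hbar)$.
\end{theorem}

\begin{proof}
Cut off the classical closed loop field smoothly outside the invariant compact set $B\times\Xi$, and let $\Psi_s$ be its flow. The equilibrium attracts this set and is locally exponentially stable. So there is a $T$ such that $\Psi_T$ at least halves the distance to $(r,\xi_*)$ on $B\times\Xi$.

Apply Lemma \ref{lem:transport} to
\[
\Theta_s(x)=\Psi_{t+T-s}(x,\xi_s)-(r,\xi_*).
\]
Here $b_s(x)$ is the derivative of $\Psi_{t+T-s}$ applied to the difference between the actual velocity $(\tilde F(x)+u,\dot\xi)$ and the closed loop field. It is $O(|x-\hat x_s|)$ for $x\in B$, and $O(1+|\hat x_s|)$ elsewhere. By Theorem \ref{thm:filter} and (\ref{eq:tail}), for all large $t$,
\[
\|(X_{t+T}-r,\xi_{t+T}-\xi_*)\|_m\le\tfrac12\|(X_t-r,\xi_t-\xi_*)\|_m+O(\sqrt\hbar).
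\]
Thus $X-r$, $\xi-\xi_*$, $\hat x-r$ and $u+F(r)$ are eventually $O(\sqrt\hbar)$ in $L^m$. The same holds for $\tilde x-r$, since
\[
d\tilde x=\big((A-KC)(\tilde x-r)+u+F(r)+KC(\hat x-r)\big)dt+\sqrt\hbar\,K\,dI .
\]

Lemma \ref{lem:upper} now gives $\E|X-\tilde x|^2=\hbar(\tr\Sigma+n)+o(\hbar)$ for large $t$. Since $\mathscr E=O(\hbar)$, Proposition \ref{prop:lower} gives $\E|X-\hat x|^2\ge\hbar(\tr\Sigma+n)-o(\hbar)$. But
\[
\E|X-\tilde x|^2=\E|X-\hat x|^2+\E|\hat x-\tilde x|^2 .
\]
Therefore $\mathscr V=\hbar\,\tr\Sigma+o(\hbar)$ and $\E|\hat x-\tilde x|^2=o(\hbar)$.

Finally, expand $\mathsf g$ and $\mathsf k$ about the equilibrium. The pair $(\tilde x-r,\xi-\xi_*)$ obeys the linear equation with matrix $\mathsf A$ and noise $(\sqrt\hbar\,K\,dI,0)$, apart from a drift which is $o(\sqrt\hbar)$ in $L^2$. Hence $\E|\hat x-r|^2=\hbar\,\tr P_{xx}+o(\hbar)$ for large $t$, and (\ref{eq:sep}) follows.
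\end{proof}

\subsection{The PID Controller at High Gain}

We can now assemble these results for the controller (\ref{eq:PID}).

\begin{theorem}\label{thm:PID}
Suppose that the classical model is incrementally detectable. Fix any set point $r$, and any $k_I>0$, $k_D\ge0$, $\tau_D>0$ and $b>|F(r)|$. There are $U_0$ and $k_0$ such that, for $U\ge U_0$ and $k_P\ge k_0$, the filter-based PID loop satisfies, from every initial state,
\[
\limsup_{t\to\infty}\mathscr E(t)\le\hbar\Big(\tr\Sigma+\frac{\tr KK^\top}{2(k_P-\|A\|)}\Big)+o(\hbar)
\]
as $\hbar\to0$. In particular, the ratio of its long-run error to $\mathscr E_{\rm opt}$ tends to one when $\hbar\to0$ and then $k_P\to\infty$.
\end{theorem}

\begin{proof}
We check that the controller is stabilizing. On $\Xi$ we have
\[
|z+k_D\dot e_f|\le M_0:=2b+2k_I+4k_D/\tau_D .
\]
Let $M_1$ and $\ell$ be a bound and a Lipschitz constant for $F$ on the ball $B_1=\{|x|\le|r|+1\}$. Put $M=3(M_0+M_1+1)$. Take $U\ge M+M_0$ and $k_P>\max\{M,\ell,(2|r|+1)M_0\}$.

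Outside $B_1$ we have $|e|\ge1$ and $x\cdot e\le-|x|/(2|r|+1)$. Hence $x\cdot u\le0$ there, so $x$ enters $B_1$ and remains in it.

Suppose next that $x\in B_1$ and $|x-r|\ge M/k_P$. Then $k_P|e|\ge M\ge3M_0$. So the cosine of the angle between $u$ and $e$ is at least $\frac12$, and $|u|\ge2M/3$. Consequently $\frac d{dt}|x-r|\le M_1-M/3\le-1$. After a finite time we therefore have $|x-r|\le M/k_P$ for good, and the saturations of $e$ and $u$ are inactive.

From then on $\dot e=-(F(x)-F(r))-k_Pe-(z+F(r))-k_D\dot e_f$. Consider
\[
W=|e|^2+k_I^{-1}|z+F(r)|^2+k_D|e_f|^2 .
\]
The leak $z-\sigma_b(z)$ is a nonnegative multiple of $z$, and vanishes unless $|z|>b>|F(r)|$. It can therefore only decrease $W$, and we find
\[
\tfrac12\dot W\le-(k_P-\ell)|e|^2-\frac{k_D}{\tau_D}|e-e_f|^2 .
\]
On a bounded invariant set with $e\equiv0$ we must have $e_f=0$ and $z=-F(r)$. LaSalle's principle gives convergence to this equilibrium. The same computation for the linearized loop, with $\|A\|$ in place of $\ell$, shows that $\mathsf A$ is Hurwitz.

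If we add the noise $K\,dI$ to the linearized loop, stationarity of $\E W$ gives $2(k_P-\|A\|)\,\tr P_{xx}\le\tr KK^\top$. Theorem \ref{thm:sep} now gives the bound, and Theorem \ref{thm:limit} gives the comparison with $\mathscr E_{\rm opt}$.
\end{proof}

Note the role of the integrator. Without it the offset at fixed gain would be of order $|F(r)|/k_P$, which does not vanish with $\hbar$.

\subsection{The Kerr Cavity}

We return to the single mode of \cite{Gough}, with $L=\sqrt\gamma\,a$ and $\kappa=\gamma/2$, and add a Kerr term:
\[
h(x)=-\tfrac12\Delta|x|^2+\tfrac14\chi|x|^4,\qquad\chi>0 .
\]
The quadrature $q$ is measured with efficiency $\eta\in(0,1]$. Then
\[
F(x)=-\kappa x+(\chi|x|^2-\Delta)Jx,\qquad C=2\sqrt{\eta\kappa}\,(1,0),
\]
and $D-GG^\top=\kappa\,\mathrm{diag}(1-\eta,1)$. The classical cavity is bistable for some constant drive exactly when $\Delta>\sqrt3\,\kappa$ \cite{DW}.

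\begin{theorem}\label{thm:Kerr}
If $\Delta<\sqrt3\,\kappa$, the Kerr cavity is incrementally detectable, so Theorem \ref{thm:PID} applies at every set point. If $\Delta\ge\sqrt3\,\kappa$, the set
\[
\mathscr S=\{(q,p):\ \chi(q^2+3p^2)=\Delta,\quad 2\chi qp\le-\kappa\}
\]
is not empty. For $r\in\mathscr S$ we have $\mathscr E_{\rm opt}/\hbar\to\infty$, whatever the fixed drive bound. For $r\notin\mathscr S$ the pair $(C,A)$ is detectable, so Theorem \ref{thm:limit} gives the optimal error when the drive bound is large enough.
\end{theorem}

\begin{proof}
The second column of the Jacobian has entries
\[
DF_{12}=\chi(q^2+3p^2)-\Delta,\qquad DF_{22}=-\kappa-2\chi qp .
\]
Since $(q+\sqrt3\,p)^2\ge0$, they satisfy
\begin{equation}\label{eq:jac}
DF_{22}\le-\mu+DF_{12}/\sqrt3,\qquad\mu=\kappa-\Delta/\sqrt3 ,
\end{equation}
with equality on the line $q=-\sqrt3\,p$.

Let $\mu>0$, and choose $T$ with $e^{-\mu T}<\frac18$. Suppose that, for some ball and drive bound, (\ref{eq:det}) fails for every $\Gamma$. Divide the differences of the offending pairs by their initial lengths. The pairs and these normalized differences are uniformly Lipschitz, so a subsequence converges uniformly. The limiting difference $\delta$ satisfies
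\[
\dot\delta=\bar A(s)\delta,\qquad C\delta\equiv0,\qquad|\delta(0)|=1,\qquad|\delta(T)|\ge\tfrac18 ,
\]
where $\bar A(s)$ is the average of $DF$ over the segment joining the two limiting paths. The first component of $\delta$ vanishes and the second never does, so $\bar A_{12}\equiv0$. Averaging (\ref{eq:jac}) gives $\bar A_{22}\le-\mu$. Then $|\delta(T)|\le e^{-\mu T}$, a contradiction.

Now let $\mu\le0$. The set $\mathscr S$ consists of the points where $DF_{12}=0$ and $DF_{22}\ge0$, which are exactly those where $(C,A)$ is not detectable. It is nonempty by the case of equality in (\ref{eq:jac}). For $r\in\mathscr S$, equation (\ref{eq:ric}) shows that $y=(\Sigma_t^{-1})_{22}$ obeys $\dot y\le-2A_{22}y-\kappa y^2\le-\kappa y^2$. So $y\to0$ and $\Sigma_t$ is unbounded. The last part of Theorem \ref{thm:limit} applies.
\end{proof}

The same compactness argument covers an open chain of damped Kerr cavities with nonzero nearest-neighbour hopping, when one end mode is heterodyned. The limiting difference vanishes on the first site, hence on the second, and so on. Such a chain is incrementally detectable for all detunings and Kerr coefficients.

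\section{Conclusion}

For damped cavity networks with number-conserving interactions and bounded drives, the linear Gaussian theory of \cite{DJ,WD,Gough} gives the leading term of the nonlinear one, even with the limit $t\to\infty$ taken first. A detectable linearization and a large enough drive fix the best possible error at $\hbar\,\tr\Sigma+o(\hbar)$. Incremental detectability, which is a property of the classical equations alone, allows any stabilizing controller to be attached to the quantum filter. A PID controller with anti-windup then approaches the optimum.

The constants we have found are exact only as $\hbar\to0$. Our drives are bounded, so the unsmoothed derivative action of \cite{Gough}, which alters the coupling operator, is not covered. We have also not decided whether the PID loop regulates a Kerr cavity with $\Delta\ge\sqrt3\,\kappa$ at the set points outside $\mathscr S$, where we reach the optimum only by restarting.

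\end{document}
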